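# A Bulow–Klemperer Theorem for Greedy Selection of Customers for Demand Response in Smart Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributor that buys load reductions from unreliable consumers can either maximize welfare or minimize its own bill. Jain and Gujar (2020) choose welfare, citing the Bulow–Klemperer theorem that one extra bidder is worth more than an optimal auction. We ask how many extra consumers their model really needs. We study one round with a quadratic shortfall cost, known acceptance rates, and i.i.d. regular private costs that never exceed the value of the first unit of reduction. Suppose the shortage is $D$ and all acceptance rates equal $p$. We prove that their greedy algorithm with threshold payments, run on $2n+\lceil (D-1/2)/p\rceil$ consumers, has an expected bill no larger than that of the optimal mechanism on $n$ consumers. The factor 2 cannot be lowered, and we find the exact large-market factor for every permitted cost range. With unequal rates, no fixed number of copies of the consumers suffices for all instances, but $O(n+D/\bar p)$ recruits of the highest rate $\bar p$ do. The upper bounds rest on a Bulow–Klemperer theorem for increasing marginal costs, which contains the classical multi-unit theorem.

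## Introduction

In a *demand response program*, a distributor company facing a shortage pays consumers to use less electricity. Jain and Gujar (2020) describe each consumer, or *agent*, by a private cost per unit reduction (CPR) and an acceptance rate (AR). The AR is the probability that a requested reduction takes place. The company pays a quadratic cost for the mismatch that remains. Their Greedy Local Search (GLS) algorithm selects a subset of agents that is locally optimal for social welfare.

The company also cares about its *bill*, which is the mismatch cost plus the payments. The mechanism that minimizes the expected bill needs the distribution of the CPRs, whereas GLS does not. One reason Jain and Gujar give for optimizing welfare is the theorem of Bulow and Klemperer (1996), by which an efficient auction with one more bidder does as well as the optimal auction. That theorem concerns a single item. In demand response the quantity depends on the bids, each further reduction is worth less, and agents differ in reliability.

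The question we ask is: how many consumers must the company recruit before GLS is as cheap as the optimal mechanism for the original consumers?

### Contributions

Our demand response results concern one round with known ARs. The CPRs are i.i.d. and regular, and the largest possible CPR is a fraction $\rho\le1$ of the value of the first unit of reduction. Let $D$ be the shortage, $\bar p$ the highest AR, and $L=\lceil (D-1/2)/\bar p\rceil$.

- We prove a Bulow–Klemperer theorem for a seller with increasing marginal costs, in which the required market size is determined by the cost curve (Theorem 2).
- For identical ARs, GLS with $2n+L$ agents is as cheap as the optimal mechanism with $n$ (Theorem 3).
- For identical ARs and fixed $\rho$, the required growth factor tends to an explicit $\Lambda(\rho)$ as $L$ and $n/L$ tend to infinity (Corollary 1). It satisfies $\Lambda(\rho)\ge1+\rho/2$ and $\Lambda(1)=2$. Below this factor, GLS can lose even to a posted price (Theorem 4).
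- For unequal ARs, no fixed number of copies of each agent suffices for all instances, either for GLS or for exact welfare maximization (Theorem 5).
- For arbitrary ARs, $4n+L$ recruits of AR $\bar p$ suffice for GLS. Theorem 6 gives a finer bound.

## Related Work

Li, Hu, and Li (2020) study the quadratic loss without private costs, and Meir, Ma, and Robu (2017) apply the VCG mechanism to demand response contracts. The model and algorithm studied here are those of Jain and Gujar (2020).

Bulow and Klemperer (1996) show that $L$ extra bidders suffice for a stock of $L$ units. Kirkegaard (2006) gives a short proof for one item, and Dughmi, Roughgarden, and Sundararajan (2009) extend the result to matroids. The closest recent work is (Babaioff, Feng, and Luo 2026), which sharpens the bound for a fixed stock under stronger distributional assumptions. Hartline and Roughgarden (2009) obtain constant-factor approximations by duplicating bidders. For heterogeneous items, the number of extra bidders is studied as the *competition complexity* (Eden et al. 2017; Derakhshan et al. 2024; Beyhaghi et al. 2025). Babaioff, Goldner, and Gonczarowski (2020) treat gains from trade in two-sided markets.

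Increasing marginal costs appear in online pricing (Blum et al. 2011) and in monopoly regulation (Mackenzie and Trudeau 2026). We know of no earlier determination of the extra competition that recovers the full optimal profit under such costs.

We use several standard tools. Revenue curves are due to Bulow and Roberts (1989). Their comparison with triangles follows (Dhangwatnotai, Roughgarden, and Yan 2015; Alaei et al. 2015). Bounding an optimum by a threshold plus the excesses over it is familiar from prophet inequalities (Samuel-Cahn 1984).

## Mathematical Model

Agent $i$ has a known AR $p_i\in(0,1]$ and a private CPR $c_i$. The company faces a shortage $D>1/2$, collects bids, and selects a set $S$. Each $i\in S$ then delivers $X_i\sim\text{Bernoulli}(p_i)$ units independently, and is paid $r_i$ on delivery. The expected bill given $S$ is
$$C\,\mathbb E\Big(\sum_{i\in S}X_i-D\Big)^2+\sum_{i\in S}p_ir_i=CD^2-\sum_{i\in S}p_i(m-r_i)+2C\sum_{\{i,j\}\subseteq S}p_ip_j .$$
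Here $C>0$, and $m=C(2D-1)$ is the value of the first unit of reduction.

The CPRs are i.i.d. with a distribution function $F$ that increases continuously and strictly from 0 to 1 on $[0,\bar c]$. We assume that $F$ is *regular*, meaning that $qF^{-1}(q)$ is convex. We also assume $\rho:=\bar c/m\le1$. These are the procurement forms of the regularity and "serious bidder" assumptions of Bulow and Klemperer.

It is convenient to view the company as a seller. Let $\bar p$ be the highest AR, and define the *size*, *value* and *price* of agent $i$ by
$$w_i=\frac{p_i}{\bar p},\qquad v_i=\frac{m-c_i}{2C\bar p},\qquad \theta_i=\frac{m-r_i}{2C\bar p}.$$
Values lie in $[a,K]$, where $K=(D-1/2)/\bar p$ and $a=(1-\rho)K\ge0$. Thus $L=\lceil K\rceil$. The bill equals $CD^2-2C\bar p^2\,\Pi$, where
$$\Pi=\sum_{i\in S}w_i\theta_i-\sum_{\{i,j\}\subseteq S}w_iw_j. \tag{1}$$
We call $\Pi$ the *profit*. Minimizing the bill is the same as maximizing it.

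Let $q(x)=\Pr(v_i>x)$, and let $v(\cdot)$ be its inverse. The quantiles $U_i=q(v_i)$ are uniform on $[0,1]$. Regularity says that $R(q)=qv(q)$ is concave. Its right derivative $\varphi$ is nonincreasing and satisfies $\varphi(q)\le v(q)$. We will use the nonincreasing function
$$h(y)=\int_0^1(\varphi(u)-y)^+du=\max_{0\le q\le1}q\,(v(q)-y).$$

The benchmark OPT is the highest expected profit of any Bayesian incentive compatible and interim individually rational mechanism. Such a mechanism may know $F$ and use arbitrary payments, including penalties. It selects $S$ before seeing any delivery.

**Theorem 1** *(Myerson 1981) Suppose values are i.i.d. and regular, and serving $S$ costs the seller $\mathrm{cost}(S)$. Then*
$$\mathrm{OPT}=\mathbb E\max_S\Big[\sum_{i\in S}w_i\varphi(U_i)-\mathrm{cost}(S)\Big].$$

### The Demand Response Mechanism

In our units, GLS takes the following form.

**Algorithm 1:** GLS with threshold prices

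1. Start with $S=\emptyset$. Call $\sum_{j\in S}w_j$ the *load*.
2. Scan the agents in decreasing order of the *index* $u_i=v_i+w_i$. Add $i$ to $S$ if $v_i$ exceeds the current load.
3. For $i\in S$, let $\theta_i$ be the infimum of the reports in $[a,K]$ with which $i$ is selected.

A higher report moves an agent earlier in the scan, where the load is no larger. The rule is therefore monotone (Jain and Gujar 2020, Theorem 4), and the mechanism is truthful and individually rational. We write GLS also for its expected profit. Ties have probability zero, and we ignore them in the proofs.

### Challenges

- The usual proof of the Bulow–Klemperer theorem gives unsold units to the extra bidders at no expected loss. Here further units are costly, so that step loses profit.
- With unequal sizes, GLS is not efficient, and adding agents can lower its profit. Two agents of size 1 and value $1/2$ yield profit $1/2$. Adding two agents of size $1/2$ and value 2 lowers it to $1/4$. VCG behaves similarly under complementarities (Ausubel and Milgrom 2006).

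## Identical ARs Setting: Sufficient Recruitment

When all sizes are 1, the $j$th selected agent adds $j-1$ to the cost in (1), and GLS is the efficient (VCG) auction.

We treat general marginal costs $g_1\le g_2\le\cdots$, possibly infinite, with $g_1\le a$. Let $L$ be the number of indices with $g_j<K$, assumed finite. For $g_j=j-1$ this is again $\lceil K\rceil$. For $x<K$ put
$$G(x)=\sum_j(x-g_j)^+,\qquad \kappa(x)=|\{j:g_j\le x\}|.$$
The function $G$ is convex and nondecreasing. Subscripts on OPT, VCG and GLS denote the number of agents.

**Definition 1 (Admissible Pair)** *A pair $\lambda\ge1$, $\eta\in(0,1]$ is admissible if there is a measurable function $\sigma$ on $[a,K)$ with $a\le\sigma(x)\le x$ and*
$$\omega(x):=\frac{K-\sigma(x)}{K-a}\ge\eta,\qquad \omega(x)\kappa(x)(x-a)\le\lambda\big(G(x)-G(\sigma(x))\big).$$

In the simplest case $a=g_1=0$ and $\sigma\equiv0$. The condition then says that a price-taking seller keeps at least a $1/\lambda$ share of its receipts as profit.

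**Theorem 2** *Let $(\lambda,\eta)$ be admissible, $n\ge1$, and $N\ge\lambda n+L/\eta$. Then $\mathrm{VCG}_N\ge\mathrm{OPT}_n$ for every regular value distribution on $[a,K]$.*

The proof uses four lemmas. Fix $N>L$ agents with values $v_{(1)}>\dots>v_{(N)}$. Let $v^{-i}_{(j)}$ be the $j$th highest value among the agents other than $i$. VCG serves the top $k$ agents, where $k=\max\{j:v_{(j)}>g_j\}\in[1,L]$. Define
$$\pi=\max(g_k,v_{(k+1)}),\qquad \tau_i=\min_{j\le L}\max(g_j,v^{-i}_{(j)}),\qquad\tau=\tau_1 .$$
The first lemma records the standard price formula.

**Lemma 1** *Agent $i$ wins if and only if $v_i>\tau_i$, and then $\tau_i=\pi$. The profit is $G(\pi)$, and $k\le\kappa(\pi)$. For bounded measurable $f$,*
$$N\,\mathbb E[q(\tau)f(\tau)]=\mathbb E[kf(\pi)]. \tag{2}$$

**Proof:** Agent $i$ wins exactly when, for some $j\le L$, its rank is at most $j$ and $v_i>g_j$. This is the condition $v_i>\tau_i$.

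The definition of $k$ gives $g_k\le\pi\le\min(g_{k+1},v_{(k)})$. For a winner, the term $j=k$ in $\tau_i$ equals $\pi$. Terms with $j<k$ are at least $v_{(k)}$, and terms with $j>k$ are at least $g_{k+1}$. Hence $\tau_i=\pi$. Also $k\le\kappa(\pi)$, and the profit is $\sum_{j\le k}(\pi-g_j)=G(\pi)$.

Finally, $kf(\pi)=\sum_i\mathbb 1(v_i>\tau_i)f(\tau_i)$, and $\tau_i$ is independent of $v_i$. This gives (2). □

We bound the benchmark with a threshold read from the price in the enlarged market. For $x\in(a,K)$ define
$$\phi_0(x)=\max\big(a,\varphi(q(x))\big),\qquad\phi(x)=\max\big(\phi_0(x),\sigma(x)\big).$$
Then $a\le\phi_0(x)\le\phi(x)\le x$. Put
$$\alpha=\mathbb E\,h(\phi(\tau)),\qquad\beta=\mathbb E\,G(\phi(\pi)).$$

**Lemma 2** *For $0\le n\le N$, we have $\mathrm{OPT}_n\le n\alpha+\beta$.*

**Proof:** Take the first $n$ agents as the original market. For every set $S$ of them,
$$\sum_{i\in S}\varphi(U_i)-\sum_{j\le|S|}g_j\le\sum_{i\le n}\big(\varphi(U_i)-\phi(\pi)\big)^++G(\phi(\pi)).$$
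If $i$ loses in VCG, then $v_i\le\pi$. Hence $\varphi(U_i)\le\phi(\pi)$, and its term vanishes. If $i$ wins, then $\pi=\tau_i$. In both cases its term is at most $(\varphi(U_i)-\phi(\tau_i))^+$, whose expectation is $\alpha$ by independence. Apply Theorem 1. □

The next lemma controls the event that the price is too low. Let $q^*\in(0,1)$ maximize $q(v(q)-a)$. Put $x^*=v(q^*)$ and $B=\{\tau<x^*\}$.

**Lemma 3** $\ \mathbb E\big[\big(h(a)-q(\tau)(\tau-a)\big)\mathbb 1_B\big]\le\frac LN\,h(a)\Pr(B)$.

**Proof:** The function $q(v(q)-a)$ is concave, equals $h(a)$ at $q^*$, and vanishes at 1. So on $B$,
$$0\le h(a)-q(\tau)(\tau-a)\le h(a)\,\frac{q(\tau)-q^*}{1-q^*}.$$
Let $J\in[1,L]$ count the indices with $g_j<x^*$. The definition of $\tau$ shows that $B=\{v^{-1}_{(J)}<x^*\}$, and that $\tau\ge v^{-1}_{(J)}$ on $B$.

Condition on the number $\ell$ of agents other than 1 whose quantile is at most $q^*$. The event $B$ is $\{\ell<J\}$. The remaining $N-1-\ell$ quantiles are independent and uniform on $(q^*,1)$. On $B$, the quantile $q(\tau)$ is at most the $(J-\ell)$th smallest of them. The conditional expectation of the last fraction is therefore at most $(J-\ell)/(N-\ell)\le L/N$. □

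**Lemma 4** *If $\nu>0$ is real and $N\ge\lambda\nu+L/\eta$, then $\nu\alpha+\beta\le\mathbb E\,G(\pi)$.*

**Proof:** Let $\gamma(x)=(K-\phi(x))/(K-\phi_0(x))\le1$. For $z\le K$, convexity gives $(z-\phi)^+\le\gamma\,(z-\phi_0)^+$. Since $\varphi\le K$,
$$\alpha\le A:=\mathbb E\big[\gamma(\tau)h(\phi_0(\tau))\big].$$

If $x\ge x^*$, then $\phi_0(x)$ is a supergradient of $R$ at $q(x)$, so $h(\phi_0(x))=q(x)(x-\phi_0(x))$. If $x<x^*$, then $\phi_0(x)=a$ and $\gamma(x)=\omega(x)\in[\eta,1]$. Lemma 3 therefore gives
$$A-\mathbb E\big[\gamma(\tau)q(\tau)(\tau-\phi_0(\tau))\big]\le\frac LN\,h(a)\Pr(B)\le\frac{L}{N\eta}A .$$
Together with (2), this yields
$$\lambda\nu\alpha\le(N-L/\eta)A\le\mathbb E\big[k\,\gamma(\pi)(\pi-\phi_0(\pi))\big].$$
As $k\le\kappa(\pi)$, it remains to show that, for every $x$,
$$\kappa\,\gamma\,(x-\phi_0)\le\lambda\big(G(x)-G(\phi)\big), \tag{3}$$
where we omit the argument $x$ from $\kappa,\gamma,\phi_0,\phi,\sigma,\omega$. The ratio $(x-y)/(K-y)$ decreases in $y$. Thus for $y\in[a,x]$,
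$$\kappa\,(K-\sigma)\frac{x-y}{K-y}\le\kappa\,\omega\,(x-a)\le\lambda\big(G(x)-G(\sigma)\big). \tag{4}$$

If $\phi_0\le\sigma$, then (3) is (4) with $y=\phi_0$.

Otherwise $\phi=\phi_0$ and $\gamma=1$. The function $y\mapsto\kappa\cdot(x-y)-\lambda(G(x)-G(y))$ is convex and vanishes at $y=x$. By (4) it is nonpositive at $y=\sigma$. So it is nonpositive at $\phi_0\in[\sigma,x]$, which is (3). □

**Proof of Theorem 2:** Lemmas 2, 4 and 1 give $\mathrm{OPT}_n\le n\alpha+\beta\le\mathbb E\,G(\pi)=\mathrm{VCG}_N$. □

### Recruitment Analysis for GLS

For $s\in(0,1]$ let $t(s)=\sqrt{2s-s^2}$. Write $b=1-\rho$ and define
$$\Lambda(\rho)=\sup_{0<s\le1}\frac{t(s)\,(t(s)-b)}{\rho s}=\sup_{0<s\le1}\frac{2-s-(1-\rho)\sqrt{2/s-1}}{\rho}. \tag{5}$$
We have $\Lambda(1)=2$. Since $\sqrt{2/s-1}\ge2-s$, we always have $\Lambda(\rho)\le2$. For $\rho<1$, the choice $s=1-\rho$ gives
$$\Lambda(\rho)\ge1+\frac{\rho}{1+\sqrt{1-\rho^2}}\ge1+\frac\rho2.$$

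**Lemma 5**

1. *Suppose $g_1=0$, $\lambda\ge1$, and $\frac1k\sum_{j\le k}g_j\le(1-1/\lambda)g_k$ for all $k\le L$. Then $(\lambda,1)$ is admissible.*
2. *Suppose $g_j=j-1$ and $\rho<1$. Then $\big((1+1/a)\Lambda(\rho),\,1/2\big)$ is admissible.*

**Proof:** For part 1, take $\sigma\equiv a$ and put $k=\kappa(x)$. Since $g_k\le x$, we have $G(x)=kx-\sum_{j\le k}g_j\ge kx/\lambda$. The convex function $y\mapsto k(x-y)-\lambda(G(x)-G(y))$ is thus nonpositive at 0 and at $x$. Hence it is nonpositive at $a$.

For part 2, we have $\kappa(x)\le x+1\le(1+1/a)x$. For $0\le y\le x$ we also have
$$G(x)-G(y)=\int_y^x\lceil u\rceil\,du\ge\frac{x^2-y^2}{2}.$$
Write $x=zK$, $\sigma=sK$ and $s_1=1-\rho/2$. For each $z\in[b,1)$ it suffices to find $s\in[b,\min(z,s_1)]$ with
$$\frac{2z(z-b)(1-s)}{\rho}\le\Lambda(\rho)\,(z^2-s^2). \tag{6}$$
Since $t(s)^2-s^2=2s(1-s)$, definition (5) gives (6) whenever $z=t(s)$. The function $t$ is increasing, and $t(s)>s$ on $(0,1)$. There are three cases.

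- If $t(b)\le z\le t(s_1)$, take $s=t^{-1}(z)$.
- If $z<t(b)$, take $s=b$. Then (6) follows from $2z/(z+b)\le\Lambda(\rho)$. This holds at $z=t(b)$, and its left side increases in $z$.
- If $z>t(s_1)$, take $s=s_1$. Then (6) reads $\Lambda(\rho)(z^2-s_1^2)-z(z-b)\ge0$. This holds at $z=t(s_1)$, and its left side increases in $z$ because $\Lambda(\rho)\ge1$. □

For a stock of $L$ costless units, part 1 applies with $\lambda=1$. Theorem 2 then gives the classical bound $n+L$. For $g_j=j-1$, the average cost is half the marginal cost, so part 1 applies with $\lambda=2$. Combining both parts with Theorem 2 gives the following.

**Theorem 3** *Suppose all ARs are equal, $F$ is regular and $\rho\le1$. Then $\mathrm{GLS}_N\ge\mathrm{OPT}_n$ whenever $N\ge2n+L$. If $\rho<1$, the same holds whenever $N\ge(1+1/a)\Lambda(\rho)\,n+2L$.*

## Identical ARs Setting: Necessary Recruitment

We now show that the factor $\Lambda(\rho)$ is needed.

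**Theorem 4** *Fix $\rho\in(0,1]$ and $1\le\lambda<\Lambda(\rho)$, and let all ARs be equal. For all sufficiently large $K$ and every $n>L$, there is a regular $F$ for which one posted price offered to $n$ agents earns strictly more than $\mathrm{GLS}_N$ for all $n\le N\le\lambda n$.*

**Proof:** Choose $s\in(0,1]$ with $\lambda\rho s<t(t-b)$, where $t=t(s)$. Let $z\in(b,t)$ solve $z(z-b)=\lambda\rho s$. Assume $\rho K>1$, put $q_0=sK/n<1$, and define the distribution by
$$q\,(v(q)-a)=\min\Big\{\rho Kq-q^2,\ \ \rho Kq_0\frac{1-q}{1-q_0}\Big\}. \tag{7}$$
The right side is concave and at most $\rho Kq_0$. The resulting $v$ decreases continuously and strictly from $K$ to $a$, so the distribution is regular. Also $v(q_0)\ge K-1$.

Post the price $v(q_0)$. The number of takers is $H\sim\text{Bin}(n,q_0)$, so the expected profit is
$$\mathbb E\Big[Hv(q_0)-\binom H2\Big]\ge sK(K-1)-\frac{s^2K^2}{2}=\frac{t^2K^2}{2}-sK .$$

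Under GLS we have $a\le\pi\le g_{k+1}=k$. By (2),
$$\mathbb E[\pi(\pi-a)]\le N\,\mathbb E[q(\tau)(\tau-a)]\le\lambda n\rho Kq_0=zK(zK-a).$$
Let $y=(\mathbb E\pi^2)^{1/2}\ge a$. The left side is at least $y(y-a)$, so $y\le zK$. Since $G(x)=\max_j\big(jx-\binom j2\big)\le(x+1/2)^2/2$, we get
$$\mathrm{GLS}_N\le\frac{(zK+1/2)^2}{2}.$$
The constants $z<t$ do not depend on $K$ or $n$, so the posted price earns more for large $K$. □

Let $N^*(n,K,\rho)$ be the least $N\ge n$ such that $\mathrm{GLS}_N\ge\mathrm{OPT}_n$ for all regular $F$, with identical ARs. Theorems 3 and 4 give:

**Corollary 1** *For fixed $\rho\in(0,1]$, we have $N^*(n,K,\rho)/n\to\Lambda(\rho)$ as $K\to\infty$ and $n/K\to\infty$.*

**Remark 1 (An additive term of order $L$ is needed).** Take $\rho=1$ and $K=10n$. Under GLS any report above $N-1$ is selected, so no price exceeds $N-1$. For $N\le4n$ the profit is at most $G(N-1)=\binom N2<8n^2$. Now use (7) with $q_0\to1$. The posted price earns a limit of $n(K-1)-\binom n2\ge9n^2$. Hence $N^*>4n=2n+L/5$.

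**Remark 2 (The cost range must be restricted).** Fix $C$, $D$, $N$ and the common AR. Take uniform CPRs and let $\rho\to\infty$, so that a value is positive with probability $1/\rho$. GLS earns nothing unless two values are positive, so $\mathrm{GLS}_N=O(\rho^{-2})$. Posting $K/2$ to one agent earns $K/(4\rho)$.

## Heterogeneous ARs Setting

Theorem 3 suggests recruiting a few copies of every agent, each with the same AR and an independent CPR. This fails with only two ARs, even for exact welfare maximization.

**Theorem 5** *Let $K$ be a positive integer, $C=1$, $D=K+1/2$, and $F$ uniform on $[0,1]$. Let the original market have one agent of AR 1 and sufficiently many of AR $1/2$. On any market with at most $K$ agents of AR 1 and any number of AR $1/2$, both GLS and VCG with threshold prices earn strictly less than OPT on the original market. In particular, $K$ copies of the original market do not suffice.*

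**Proof:** With $\bar p=1$, values are uniform on $[K-1/2,K]$. A set with load $W$ and $e$ agents of size 1 has cost
$$\sum_{\{i,j\}\subseteq S}w_iw_j=\frac{W^2}{2}-\frac W4-\frac e4 .$$

We claim that both mechanisms select any agent $i$ of size 1 with $v_i>K-1/4$. Under GLS, this agent precedes all agents of size $1/2$ and meets a load of at most $K-1$. For VCG, consider a set that omits $i$. If it has two agents of size $1/2$, replacing them by $i$ raises welfare by at least $v_i-K+1/4>0$. Otherwise its load is at most $K-1/2$, and adding $i$ raises welfare. This proves the claim.

Prices are therefore at most $K-1/4$ for size 1 and at most $K$ for size $1/2$. Since $2W$ is an integer, both mechanisms satisfy
$$\Pi\le\Big(K+\frac14\Big)W-\frac{W^2}{2}\le\frac{K^2}{2}+\frac K4=:\Pi_0 .$$

In the original market, first offer the price $K-1/8$ to the agent of size 1, who accepts with probability $1/4$. Then offer $K-1/(128K)$ to the others in a fixed order until the load is $K$. This mechanism is truthful. Each accepted price exceeds the current load, so the profit is nonnegative.

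As the market grows, the probability that at least $2K$ agents of size $1/2$ are willing to accept tends to 1. On this event the profit is at least $\Pi_0+e/8-1/128$. Since $\mathbb E\,e/8=1/32$, the expected profit eventually exceeds $\Pi_0$. □

### Recruiting Reliable Agents

Recruits of the highest AR restore the guarantee. Call an agent *large* if its size is 1 and *small* otherwise.

**Theorem 6** *Let $F$ be regular and $\rho\le1$. Let the original market have total size $\nu>0$. Let the enlarged market have $N$ large agents, and small agents of total size $\mu$. If*
$$N\ge2(\nu+\mu)+L,$$
*then GLS on the enlarged market earns at least OPT on the original market. If $\rho<1$, it also suffices that $N\ge(1+1/a)\Lambda(\rho)(\nu+\mu)+2L$.*

Suppose $n_1$ of the $n$ original agents are large and all recruits are large. Then $\nu=n_1+\mu$, so $n_1+\lceil4\mu\rceil+L\le4n+L$ recruits suffice.

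We prove the theorem with three lemmas. Fix the relevant admissible pair from Lemma 5. The quantities $v_{(j)},k,\pi,\tau,\alpha,\beta$ refer to the $N$ large agents alone, with $g_j=j-1$.

**Lemma 6** *OPT on the original market is at most $\nu\alpha+\beta$.*

**Proof:** Form a random set $Z$ by keeping each original agent $i$ independently with probability $w_i$. For every $S$,
$$\sum_{i\in S}w_i\varphi(U_i)-\sum_{\{i,j\}\subseteq S}w_iw_j=\mathbb E_Z\Big[\sum_{i\in S\cap Z}\varphi(U_i)-\binom{|S\cap Z|}2\Big].$$
Theorem 1 then gives $\mathrm{OPT}\le\mathbb E\,\mathrm{OPT}_{|Z|}$.

For $\ell$ large agents, let $\varphi_{(j)}$ be the $j$th highest of the $\varphi(U_i)$. With $\xi_y=\Pr(\varphi(U_1)>y)$,
$$\mathrm{OPT}_\ell=\mathbb E\sum_{j\le\ell}(\varphi_{(j)}-j+1)^+=\int_0^K\mathbb E\min\big(\text{Bin}(\ell,\xi_y),\lceil y\rceil\big)\,dy .$$
Increasing $\ell$ by one raises the integrand by $\xi_y\Pr(\text{Bin}(\ell,\xi_y)<\lceil y\rceil)$, which is nonincreasing in $\ell$. So $\mathrm{OPT}_\ell$ is concave in $\ell$.

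By Jensen's inequality, $\mathbb E\,\mathrm{OPT}_{|Z|}$ is at most the linear interpolation of this sequence at $\nu$. Since $\lceil\nu\rceil\le N$, Lemma 2 finishes the proof. □

Now run GLS on the whole enlarged market. Let $o$ be the first large agent rejected. Its rank among the large agents is at most $k+1$, because $v_{(k+1)}\le k$. Let $S_1$ be the set accepted before $o$, and let $W$ be its load. Then $W\ge v_o$.

**Lemma 7** *Every $j\in S_1$ has $\theta_j\ge\max(v_o,W-w_j)$. Every later winner has a price at least equal to the load it met.*

**Proof:** Lowering a report leaves unchanged the part of the scan before the agent's original position. The load it meets therefore cannot fall, which proves the second statement.

The last member of $S_1$ was accepted, so its index exceeds $W$. Hence all indices in $S_1$ exceed $\max(u_o,W)$. Suppose $j\in S_1$ reports $v'<\max(v_o,W-w_j)$. Its new index $u'=v'+w_j$ is below $\max(u_o,W)$, so it is scanned after all other members of $S_1$. Compare the decisions on the agents that now precede $j$ with those in the original run.

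Suppose they first differ at agent $i$. The load at $i$ is then lower by $w_j$, so $i$ was rejected originally and is accepted now. The original rejection shows that the new load after $i$ is at least $u_i-w_j\ge v'$. Thus $j$ is rejected.

Suppose they do not differ. Then $j$ meets a load of at least $W-w_j$. If $v'<v_o$, it also comes after $o$, which is rejected again, so it meets a load of at least $v_o$. Either way $j$ is rejected. □

The next lemma bounds the harm done by small agents. Let $\mathcal E$ be the set of small agents $j$ with $v_j+w_j>v_{(k)}+1$.

**Lemma 8** *The profit of GLS satisfies $\Pi\ge G(\pi)-\sum_{j\in\mathcal E}w_j(1-w_j)$.*

**Proof:** By (1), each winner contributes its size times the difference between its price and the load it met. By Lemma 7, winners outside $S_1$ contribute nonnegative amounts. We drop them.

*Case 1: $o$ has rank $k+1$.* Then $S_1$ has $k$ large agents, each with price at least $\max(v_{(k+1)},k-1)=\pi$. Each small $j\in S_1$ has $w_j\theta_j\ge w_j(W-w_j)$, which covers all pair terms in $S_1$ involving $j$. Hence $\Pi\ge k\pi-\binom k2=G(\pi)$.

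*Case 2: $o$ has rank at most $k$.* Then $v_o\ge v_{(k)}\ge\pi$, and all small members of $S_1$ lie in $\mathcal E$. Put
$$y=\max(v_o,W-1),\qquad\varepsilon=\sum_{j\in S_1}w_j(1-w_j),\qquad\Psi(x)=xy-\frac{x(x-1)}2 .$$
All prices in $S_1$ are at least $y$, and its pair terms sum to $(W^2-W+\varepsilon)/2$. So $\Pi\ge\Psi(W)-\varepsilon/2$.

Let $z=\lceil y\rceil$ and $d=|z-W|$, and note that $G(y)=\Psi(z)$. Both $z$ and $W$ lie in $[y,y+1]$, so their midpoint is within $(1-d)/2$ of $y+1/2$. Therefore
$$\Psi(z)-\Psi(W)=(z-W)\Big(y+\frac12-\frac{z+W}2\Big)\le\frac{d(1-d)}2 .$$

Let $Y$ be a sum of independent Bernoulli$(w_j)$ variables over $j\in S_1$. It has mean $W$ and variance $\varepsilon$. Since it is integer valued, $\mathbb E[(Y-\lfloor W\rfloor)(Y-\lfloor W\rfloor-1)]\ge0$, which says that $\varepsilon\ge d(1-d)$. Hence $\Pi\ge G(y)-\varepsilon\ge G(\pi)-\varepsilon$. Only small agents contribute to $\varepsilon$, so the lemma follows. □

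**Proof of Theorem 6:** Taking $j=k$ in the definition of $\tau$ gives $\tau\le v_{(k)}$. So $j\in\mathcal E$ implies $v_j>\tau+1-w_j$. The value of a small agent is independent of $\tau$, and
$$(1-w_j)\,q(\tau+1-w_j)\le h(\tau)\le h(\phi(\tau)).$$
The expected loss in Lemma 8 is thus at most $\mu\alpha$. Apply Lemma 4 with $\nu+\mu$ in place of $\nu$, and then Lemma 6:
$$\mathrm{GLS}\ge\mathbb E\,G(\pi)-\mu\alpha\ge\nu\alpha+\beta\ge\mathrm{OPT}.\qquad\square$$

## Numerical Results

For $\rho<1$, differentiating (5) shows that the maximizer is the unique root of $s^3(2-s)=(1-\rho)^2$ in $(0,1)$. The values below are evaluations of (5), not simulations.

| $\rho$ | 0.1 | 1/3 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| $\Lambda(\rho)$ | 1.05 | 1.17 | 1.28 | 1.48 | 1.67 | 2 |

The experiments of Jain and Gujar use $C=3$, $\bar c=1$ and $D\ge1$. They thus have $\rho\le1/3$ and satisfy our condition on the cost range. The limit in Corollary 1 keeps $\rho$ fixed. It describes markets where the AR is small, or where the cost range grows in proportion to $CD$.

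## Conclusion and Future Work

One extra consumer does not make welfare maximization optimal for the distributor. Under our assumptions on the CPRs, a large market with identical ARs must grow by the factor $\Lambda(\rho)$ in the worst case. Doubling it and adding $L$ agents always suffices. With unequal ARs, copying the consumers a fixed number of times can fail, while $4n+L$ recruits of the highest AR suffice.

We have not determined the best additive term in Theorem 3 or the best coefficient of $\mu$ in Theorem 6. We have also assumed that the ARs are known. When they must be learnt, each recruit adds exploration cost as well as competition, and the best market size remains to be found.

## References

Alaei, S.; Hartline, J.; Niazadeh, R.; Pountourakis, E.; and Yuan, Y. 2015. Optimal auctions vs. anonymous pricing. In *FOCS*.

Ausubel, L. M., and Milgrom, P. 2006. The lovely but lonely Vickrey auction. In *Combinatorial Auctions*. MIT Press.

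Babaioff, M.; Feng, Y.; and Luo, Z. 2026. Strengthening Bulow-Klemperer-style results for multi-unit auctions. arXiv:2602.11959.

Babaioff, M.; Goldner, K.; and Gonczarowski, Y. A. 2020. Bulow-Klemperer-style results for welfare maximization in two-sided markets. In *SODA*.

Beyhaghi, H.; Cai, L.; Feng, Y.; Li, Y.; and Weinberg, S. M. 2025. Competition complexity in multi-item auctions: Beyond VCG and regularity. arXiv:2506.09291.

Blum, A.; Gupta, A.; Mansour, Y.; and Sharma, A. 2011. Welfare and profit maximization with production costs. In *FOCS*.

Bulow, J., and Klemperer, P. 1996. Auctions versus negotiations. *American Economic Review* 86(1):180–194.

Bulow, J., and Roberts, J. 1989. The simple economics of optimal auctions. *Journal of Political Economy* 97(5):1060–1090.

Derakhshan, M.; Ryu, E.; Weinberg, S. M.; and Xue, E. 2024. Settling the competition complexity of additive buyers over independent items. arXiv:2403.03937.

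Dhangwatnotai, P.; Roughgarden, T.; and Yan, Q. 2015. Revenue maximization with a single sample. *Games and Economic Behavior* 91:318–333.

Dughmi, S.; Roughgarden, T.; and Sundararajan, M. 2009. Revenue submodularity. In *EC*.

Eden, A.; Feldman, M.; Friedler, O.; Talgam-Cohen, I.; and Weinberg, S. M. 2017. The competition complexity of auctions: A Bulow-Klemperer result for multi-dimensional bidders. In *EC*.

Hartline, J. D., and Roughgarden, T. 2009. Simple versus optimal mechanisms. In *EC*.

Jain, S., and Gujar, S. 2020. A multiarmed bandit based incentive mechanism for a subset selection of customers for demand response in smart grids. In *AAAI*.

Kirkegaard, R. 2006. A short proof of the Bulow-Klemperer auctions vs. negotiations result. *Economic Theory* 28(2):449–452.

Li, Y.; Hu, Q.; and Li, N. 2020. A reliability-aware multi-armed bandit approach to learn and select users in demand response. arXiv:2003.09505.

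Mackenzie, A., and Trudeau, C. 2026. Endogenous shareholding auctions. arXiv:2607.02457.

Meir, R.; Ma, H.; and Robu, V. 2017. Contract design for energy demand response. arXiv:1705.07300.

Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research* 6(1):58–73.

Samuel-Cahn, E. 1984. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12(4):1213–1216.
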